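# Memory–Query Tradeoffs of Hessian Free Methods for Bi-Level Optimization Problems with Forward Access to the Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian free iterative differentiation methods access the lower-level objective $G$ only through $\nabla_yG$. Single loop variants compensate by storing past information. We study how many queries this storage can save. Let $n$ and $m\le n$ be the upper and lower dimensions. We assume exact oracles, a strongly convex lower level and fixed regularity constants. Our lower bounds also assume $n\gtrsim\epsilon^{-2}\log n$.

For quadratic lower levels, we prove that every randomized method with $kn$ bits of memory, $1\le k\le m/25$, needs $\Omega(n+\frac nk\epsilon^{-2})$ queries to find an $\epsilon$-stationary point. Conversely, we give a deterministic single loop method with $\tilde O(kn)$ bits and $\tilde O(n+m^{\log m/\log n}\frac nk\epsilon^{-2})$ queries. The bounds agree up to logarithms when $\log m=O(\sqrt{\log n})$, and up to a further factor $m^{1/p}$ when $n\ge m^p$. A larger gap remains for $m=n$, but even there subquadratic memory gives a sublinear cost per step. If the derivative of $\nabla_yG$ is $\rho$-Lipschitz with $\rho\le1$, both bounds gain a term of order $n\rho\epsilon^{-2}$, which no amount of memory removes.

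## 1 Introduction

In meta-learning and hyperparameter optimization (Franceschi et al., 2018), one group of variables is tuned through the solution of a second optimization problem. This leads to

$$\min_{x\in\mathbb R^n} f(x):=F(x,y(x)),\qquad\text{s.t. } y(x)=\operatorname*{arg\,min}_{y\in\mathbb R^m}G(x,y).\tag{1}$$

Write $g=\nabla_yG$. When $G(x,\cdot)$ is strongly convex, the hypergradient is

$$\nabla f(x)=\nabla_xF-A(x)^Tv(x),\qquad A(x)=D_xg\in\mathbb R^{m\times n},\qquad v(x)=(D_yg)^{-1}\nabla_yF,\tag{2}$$

with all derivatives taken at $(x,y(x))$ (Ghadimi & Wang, 2018).

The Hessian free iterative differentiation (ITD) methods of Sow et al. (2022) and Yu et al. (2025) evaluate only $g$ at the lower level. We call this *forward access*. It is also all that is available when the lower level is a training routine or simulator without an adjoint. A difference of two values of $g$ approximates $Aq$ for any chosen $q$. The vector $v$ causes no difficulty, because $D_yg$ is symmetric. The obstacle in (2) is the transposed product $A^Tv$, whose direct evaluation takes $n$ differences.

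Yu et al. (2025) address this with history. Their single loop method assembles a Jacobian estimate from all earlier iterations, and they observe that this trades storage for information. Their analysis does not quantify the trade. With $Q$ random directions per iteration, their stationarity bound retains a nonvanishing term that contains $n/Q$ (Theorem 3 and Lemma 8 there). This raises the question:

*How many queries can a Hessian free method save with a given amount of memory?*

One might expect that little is saved until most of the Jacobian is stored. Spending $kn$ numbers on whole columns of $A$ still leaves $n(1-k/m)$ columns to probe. We show that this expectation is wrong. When $m$ is small relative to $n$, as for a linear head on a large representation, the cost per step is roughly $n/k$.

### 1.1 Main Contributions

Fix the regularity constants of Section 3, other than the Lipschitz constant $\rho\le1$ of $Dg$.

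- **A memory lower bound.** Suppose $n\gtrsim\epsilon^{-2}\log n$ and $1\le k\le m/25$. Every randomized method with forward access and $kn$ bits needs $\Omega(n+(n\rho+n/k)\epsilon^{-2})$ queries. The term $n/k$ already appears for $G(x,y)=\frac12\|y-Ax\|^2$. There is no span or locality restriction on the method.
- **A single loop method with compressed history.** With exact oracles and $\tilde O(kn)$ bits, our method needs $\tilde O(n+(n\rho+t_k)\epsilon^{-2})$ queries, where
$$t_k:=\exp\sqrt{2\log^2m+2\log^2n-\log^2(kn)},\qquad \frac nk\le t_k\le\frac nk\,m^{\log m/\log n}.\tag{3}$$
It stores a linear sketch of $A$ and recovers $A^Tv$ from the sketch and $\tilde O(t_k)$ new differences.
- **The resulting complexity.** In the range of the lower bound, the two results determine the query complexity up to logarithms and the factor $m^{\log m/\log n}$. For unlimited memory we obtain $\Theta(n+(n\rho+1)\epsilon^{-2})$. Thus history can remove the dimension from the cost of upper-level curvature, but not from the cost of a changing Jacobian.

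Table 1: Query complexity with forward access, for $\rho=0$, fixed remaining constants and $n\gtrsim\epsilon^{-2}\log n$.

| Memory in bits | Upper bound (Theorem 2) | Lower bound (Theorem 3) |
|---|---|---|
| $\tilde O(n)$ | $O(n\epsilon^{-2})$ | $\tilde\Omega(n\epsilon^{-2})$ |
| $\tilde O(kn)$, at most $mn/25$ | $\tilde O(n+m^{\log m/\log n}\frac nk\epsilon^{-2})$ | $\tilde\Omega(n+\frac nk\epsilon^{-2})$ |
| $\tilde O(n^\alpha)$, $m=n$, $\sqrt3<\alpha<2$ | $\tilde O(n+n^{\sqrt{4-\alpha^2}}\epsilon^{-2})$ | $\tilde\Omega(n+n^{2-\alpha}\epsilon^{-2})$ |
| Unlimited | $O(n+\epsilon^{-2})$ | $\Omega(n+\epsilon^{-2})$ |

## 2 Related Work

**Bilevel Optimization Methods.** If $\nabla_xG$ can also be evaluated, penalty methods have dimension-free complexity (Kwon et al., 2023; Chen et al., 2025). Recent lower bounds, such as that of Gu et al. (2026), concern this stronger oracle and unrestricted memory. Our lower bounds do not apply to it. Our method tracks $y$ and $v$ as in Li et al. (2022) and Dagréou et al. (2022). It reuses old derivative information in the spirit of Doikov et al. (2023).

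**Lower Bounds.** We use the memory model of Woodworth & Srebro (2019), in which Marsden et al. (2022) proved tradeoffs for convex optimization. Cutting a run into windows and taking a union bound over memory states goes back to Borodin & Cook (1982). Our instance is a randomly rotated chain (Carmon et al., 2020) with a smoothed progress indicator (Arjevani et al., 2023).

The closest construction is that of Xia & Yuan (2026). They gate such a chain by hidden vectors in a second block of variables and prove an $\Omega(n\epsilon^{-2})$ bound for function-value oracles. Our term $n\rho\epsilon^{-2}$ is a bilevel counterpart of their bound. The memory term needs a different instance, in which hidden vectors are reused and each query measures all of them.

**Transposed Products.** Boullé et al. (2024) and Halikias et al. (2026) study what can be computed from products with $A$ alone. A multiplicative gain from coded storage is familiar from caching (Maddah-Ali & Niesen, 2014).

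Our sketch is related to Hurwitz's problem of writing $\|x\|^2\|r\|^2$ with few products of bilinear forms. Hrubeš (2024) obtained $O(n^{1.62})$ products. The preprint arXiv:2612.34699 (2026, Theorem 35) obtains $\tilde O(n^{\sqrt2})$ by splitting a tensor into terms of rank one across one of two cuts. We take the use of integer partitions from that work, and Theorem 1 is a rectangular, unbalanced splitting of this kind. We derive it from a case of the classical commutator formula for the free boson (Kac, 1998). We do not claim the underlying algebra as new. Our contributions are its use as a memory for hypergradients and the lower bound showing when that use is nearly optimal.

## 3 Notation and Preliminaries

Norms are Euclidean for vectors and spectral for matrices. Logarithms are natural, and $c,C$ are positive absolute constants that may change between uses. Throughout, $1\le m\le n$ and $n\ge3$. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

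**Assumption 1.** *Problem (1) satisfies the following.*

*(i) $\nabla F$ is $L$-Lipschitz and $\|\nabla_yF\|\le M$.*

*(ii) $G(x,\cdot)$ is $1$-strongly convex. The map $g=\nabla_yG$ is differentiable, $\|Dg\|\le\kappa$, and $Dg$ is $\rho$-Lipschitz.*

*(iii) $y(0)=0$ and $f(0)-\inf f\le\Delta$.*

The modulus $1$ is obtained by scaling $G$. Quadratic lower levels have $\rho=0$. We put
$$\Lambda=L+\rho M,\qquad \Xi=\max\{n,\kappa,\rho,M,\Delta,L,1/L,\epsilon,1/\epsilon\}.$$
The notations $\tilde O,\tilde\Omega$ hide powers of $\log\Xi$.

**Definition 1.** *A query at $(x,y)$ returns $F(x,y)$, $\nabla F(x,y)$ and $g(x,y)$. A method with $S$ bits keeps a state in $\{0,1\}^S$, initially zero. Each query is a function of the state. The next state is a function of the state and the answer. The output is a function of the final state. These are arbitrary measurable functions, which may also depend on the query number, the problem parameters and a random seed. A method with unlimited memory may use all past answers.*

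As usual in this model, computation between queries is not charged. A method *solves* the problem if, on every instance satisfying Assumption 1, its output is $\epsilon$-stationary with probability at least $1/2$.

## 4 Transposed Products from a Sketch

Suppose $A$ is square and we store $A^T-A$, which has fewer than half as many free entries as $A$. Then
$$A^Tr=(A^T-A)r+Ar.$$
One forward product now suffices, whereas storing half of the columns would leave $n/2$ products. The next theorem extends this effect to much smaller sketches.

**Theorem 1.** *Let $1\le k\le m$. There are integers $s\le kn\log^Cn$ and $t\le t_k\log^Cn$, linear maps $\mathcal E:\mathbb R^{m\times n}\to\mathbb R^s$ and $\mathcal D:\mathbb R^s\to\mathbb R^{n\times m}$, and matrices $P_i,Q_i\in\mathbb R^{n\times m}$ such that*

$$A^Tr=\mathcal D(\mathcal E(A))\,r+\sum_{i=1}^tP_i\,A(Q_ir)\qquad\text{for all }A\in\mathbb R^{m\times n},\ r\in\mathbb R^m.\tag{4}$$

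*These maps are explicit and depend only on $m,n,k$. Their coefficients are at most $\exp(\log^Cn)$ in absolute value. The inequalities in (3) hold.*

The sketch $\mathcal E(A)$ is formed before $r$ is known. By linearity, it can be accumulated one column of $A$ at a time. The sum in (4) can likewise be accumulated one term at a time.

**Remark 1.** *Substituting $A=rx^T$ in (4) and pairing with $x$ writes $\|x\|^2\|r\|^2$ as a sum of $s+t$ products of bilinear forms. For $m=n$ and $kn=n^{\sqrt2}$, this recovers the exponent of arXiv:2612.34699. Removing the factor $m^{\log m/\log n}$ from the bound on $t$ for all $k$ at $m=n$ would give exponent $1$ in Hurwitz's problem.*

## 5 Hessian Free Single Loop Method for Problem (1)

The method keeps an anchor $(\bar x,\bar y)$ and the sketch of $\bar A=D_xg(\bar x,\bar y)$. All products in (4) are evaluated at the anchor, so they refer to the same matrix as the sketch. The anchor moves only when the Jacobian may have changed appreciably.

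**Algorithm 1** Sketched Hessian free single loop method for (1)

Set $x^0=0$, $y^0=v^0=0$, $\beta=\epsilon/(104\kappa^3\Lambda)$ and $l_0=\lceil\kappa\log(1+104\kappa M/\epsilon)\rceil$. For $l=0,1,\dots$:

1. If $l=0$ or $16\kappa\rho M\|x^l-\bar x\|>\epsilon$, set $(\bar x,\bar y)=(x^l,y^l)$ and form $\mathcal E(\bar A)$.
2. Let $y^{l+1}=y^l-\kappa^{-1}g(x^l,y^l)$.
3. Let $v^{l+1}=v^l-\kappa^{-1}\big(D_yg(x^l,y^l)v^l-\nabla_yF(x^l,y^l)\big)$.
4. If $l<l_0$, let $x^{l+1}=x^l$ and go to the next iteration.
5. Compute $d^l=\nabla_xF(x^l,y^l)-\bar A^Tv^l$ by (4).
6. If $\|d^l\|\le3\epsilon/4$, output $x^l$. Otherwise let $x^{l+1}=x^l-\beta d^l/\|d^l\|$.

Every product with a derivative of $g$ is replaced by a difference:

$$\bar Aq\approx\frac{g(\bar x+\nu q,\bar y)-g(\bar x,\bar y)}{\nu},\qquad D_yg(x,y)v\approx\frac{g(x,y+\nu v)-g(x,y)}{\nu}.\tag{5}$$

If $t>n$, we use no sketch and probe the $n$ columns of $\bar A$ in Step 5. If memory allows, we store $\bar A$ itself and Step 5 needs no probes.

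**Remark 2.** *Our analysis includes the errors from (5) and from rounding. It uses exact oracle answers and words of polylogarithmic length. We make no claim about stability in ordinary floating point arithmetic.*

## 6 Complexity Analysis

### 6.1 Convergence Analysis for Algorithm 1

**Theorem 2.** *Let Assumption 1 hold and let $1\le k\le m$. Algorithm 1 can be implemented as a deterministic method with $kn\log^C\Xi$ bits. It returns an $\epsilon$-stationary point after at most*

$$C\left(n+\kappa^3\,(n\rho M+\bar tL)\frac{\Delta}{\epsilon^2}+\kappa\log\Big(2+\frac{\kappa M}{\epsilon}\Big)\right)$$

*queries, where $\bar t=\min\{n,t_k\log^Cn\}$. With $mn\log^C\Xi$ bits, the same bound holds with $\bar t=1$.*

### 6.2 Lower Bounds for All Methods

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Suppose*

$$\kappa\ge4,\qquad M\ge C\epsilon,\qquad C\le\frac{L\Delta}{\epsilon^2}\le\frac{n}{C\log n},\tag{6}$$

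*and suppose a randomized method solves the problem with at most $T$ queries.*

*(i) Even if its memory is unlimited,*
$$T\ge c\Big(n+\big(L+n\min\{\rho M,L\}\big)\frac{\Delta}{\epsilon^2}\Big).$$

*(ii) If it has at most $kn$ bits, where $1\le k\le m/25$, then*
$$T\ge c\,\frac nk\,\frac{L\Delta}{\epsilon^2}.$$
*This holds already for lower levels $G(x,y)=\frac12\|y-Ax\|^2$.*

The instance for (ii) is a chain of locked stages whose keys are the rows of $A$, used cyclically. The hypergradient points toward the current key, but only through a transposed product. Within any window of about $n/8$ queries, a method with $kn$ bits can find only $O(k)$ keys.

**Remark 3.** *In the hard instances, $G=\frac12\|g\|^2$ and $y(x)=y-g(x,y)$. Hence Theorem 3 remains true if every query also returns $G(x,y)$ and the exact solution $y(x)$.*

Let $T^*(S)$ be the least number of queries with which a method with $S$ bits solves the problem.

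**Corollary 1.** *Fix $\kappa\ge4$. Suppose (6) holds and $\rho M\le L$. For $\log^C\Xi\le k\le m/25$, put*
$$B_k=n+\Big(n\rho M+\frac nkL\Big)\frac{\Delta}{\epsilon^2}.$$
*Then*
$$cB_k\le T^*(kn)\le\tilde O\big(m^{\log m/\log n}B_k\big).$$
*With unlimited memory, the complexity is $\Theta(n+(n\rho M+L)\Delta\epsilon^{-2})$, up to an additive $O(\log\Xi)$.*

*Proof.* Combine Theorem 3 with Theorem 2 and (3), applying Theorem 2 with $k/\log^C\Xi$ in place of $k$. For unlimited memory, use $\bar t=1$. □

## 7 Conclusions

We quantified what stored history is worth to a bilevel method with forward access. When the lower level is small and the Jacobian varies slowly, $k$ stored vectors reduce the cost of a step by a factor of nearly $k$. In high dimension and for $k\le m/25$, no method does substantially better. The cost caused by variation of the Jacobian cannot be reduced by memory.

We have not closed the gap $m^{\log m/\log n}$, which is polynomial when $m$ is a fixed power of $n$. The tradeoff for noisy lower-level gradients also remains open.

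## A Additional Preliminaries

We use three standard facts.

**(F1)** Let $p(j)$ be the number of partitions of $j$, with $p(j)=0$ for $j<0$. It is nondecreasing, and $p(j)\sim e^{c_*\sqrt j}/(4\sqrt3\,j)$ with $c_*=\pi\sqrt{2/3}$ (Hardy & Ramanujan, 1918).

**(F2)** If $u$ is uniform on the unit sphere of a $D$-dimensional subspace and $\|\xi\|\le R$, then $\mathbb P(|\langle u,\xi\rangle|\ge1/2)\le2e^{-D/(8R^2)}$.

**(F3)** If $A\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/d)$ entries, then $\mathbb P(\|A\|>3/2+\sqrt{m/d})\le e^{-d/8}$ (Davidson & Szarek, 2001).

**Lemma 1.** *Under Assumption 1, $\|v(x)\|\le M$. The maps $y(x)$, $(x,y(x))$, $v(x)$ and $\nabla f(x)$ are Lipschitz with constants $\kappa$, $2\kappa$, $2\kappa\Lambda$ and $4\kappa^2\Lambda$, respectively.*

*Proof.* We have $I\preceq D_yg\preceq\kappa I$ and $Dy=-(D_yg)^{-1}A$. This gives the bound on $v$ and the first two constants. Along $(x,y(x))$, both $A$ and $(D_yg)^{-1}$ are $2\kappa\rho$-Lipschitz, and $\nabla F$ is $2\kappa L$-Lipschitz. Hence $v$ is $2\kappa\Lambda$-Lipschitz. By (2), the constant for $\nabla f$ is at most $2\kappa L+2\kappa\rho M+2\kappa^2\Lambda\le4\kappa^2\Lambda$. □

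**Lemma 2.** *Let $A$ be as in (F3). Suppose each $q_i$ is a function of $Aq_1,\dots,Aq_{i-1}$, and $w$ is a function of $Aq_1,\dots,Aq_l$. On the event that $q_1,\dots,q_l$ span at most $d/4$ dimensions, every row $a$ of $A$ satisfies*
$$\mathbb P\big(\|a-w\|\le1/2\mid Aq_1,\dots,Aq_l\big)\le e^{-d/7}.$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the $q_i$. By induction on $l$ and rotational invariance, $a$ is conditionally Gaussian with covariance $\Pi/d$. A standard normal $Z$ satisfies $\mathbb Ee^{-(Z-b)^2}\le3^{-1/2}$ for every $b$. So the conditional mean of $e^{-d\|a-w\|^2}$ is at most $3^{-3d/8}$. Markov's inequality gives the bound $e^{d/4}3^{-3d/8}\le e^{-d/7}$. □

## B Proofs for Results in Sections 4 and 6

### B.1 Proof of Theorem 1

Grade $\mathbb R[X_1,X_2,\dots]$ by $\deg X_j=j$. Its component $\mathcal P_b$ of degree $b$ has dimension $p(b)$, and we use its monomial basis. For $i\ge1$ define the formal series of operators

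$$C_i(z)=\sum_{j\ge1}j^{i-1}z^jX_j,\qquad D_i(z)=(-1)^{i-1}\sum_{j\ge1}j^{i}z^{-j}\frac{\partial}{\partial X_j}.$$

The *normally ordered product* of factors $C_i+D_i$ is obtained by expanding and placing every $C$ to the left of every $D$. It does not depend on the order of the factors.

For a partition $\lambda=(\lambda_1,\dots,\lambda_{\ell(\lambda)})$ of $a\ge1$, let
$$Y_\lambda(z)=\sum_{e\in\mathbb Z}Y_\lambda[e]z^e$$
be the normally ordered product of the factors $C_{\lambda_h}(z)+D_{\lambda_h}(z)$. The coefficient $Y_\lambda[e]$ maps $\mathcal P_b$ to $\mathcal P_{b+e}$. Only finitely many terms contribute, since the derivatives can remove degree at most $b$.

For partitions $\lambda,\mu$ of $a$ with the same number $\ell$ of parts, put
$$\Gamma_{\lambda\mu}=\sum_{\pi\in S_\ell}\prod_{h=1}^\ell(\lambda_h+\mu_{\pi(h)}-1)!.$$
Put $\Gamma_{\lambda\mu}=0$ otherwise, and let $W_{\lambda\mu}=(-1)^{a-\ell(\mu)}\Gamma_{\lambda\mu}$.

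**Lemma 3.** *Let $\theta\in\mathbb Z$, $e_h=\theta-h$ and $\alpha_h=(-1)^h\binom{2a-1}{h}$. On each $\mathcal P_b$,*

$$W_{\lambda\mu}I=\sum_{h=0}^{2a-1}\alpha_h\big(Y_\mu[-e_h]Y_\lambda[e_h]-Y_\lambda[e_h]Y_\mu[-e_h]\big).\tag{7}$$

*Proof.* The relevant commutators are the scalar series
$$[D_{i'}(1),C_i(z)]=(-1)^{i'-1}\sum_{j\ge1}j^{i+i'-1}z^j,\qquad [D_i(z),C_{i'}(1)]=(-1)^{i-1}\sum_{j\ge1}j^{i+i'-1}z^{-j}.$$
They are the expansions at $0$ and at $\infty$ of the same rational function
$$\gamma_{ii'}(z)=(-1)^{i'-1}\Big(z\frac{d}{dz}\Big)^{i+i'-1}\frac1{1-z}.$$
Its only finite pole is at $1$, with leading term $(-1)^{i'-1}(i+i'-1)!\,(1-z)^{-i-i'}$.

In each of $Y_\mu(1)Y_\lambda(z)$ and $Y_\lambda(z)Y_\mu(1)$, move all derivatives to the right. The result is a sum over partial matchings between the parts of $\lambda$ and those of $\mu$. A matched pair contributes its commutator, and the unmatched factors contribute their joint normally ordered product. The block $\mathcal P_b\to\mathcal P_b$ of that product is a Laurent polynomial in $z$, and it is the same for both orders.

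Consequently one rational matrix function $R(z)$, with finite poles only at $0$ and $1$, has the expansions
$$\sum_eY_\mu[-e]Y_\lambda[e]z^e\ \text{ at }0,\qquad\sum_eY_\lambda[e]Y_\mu[-e]z^e\ \text{ at }\infty.$$

A matching contributes a pole at $1$ of order at most the sum of its matched parts. Only perfect matchings can reach order $2a$, and their normally ordered factor is $I$. Hence
$$(1-z)^{2a-1}R(z)=\frac{W_{\lambda\mu}I}{1-z}+\text{a Laurent polynomial}.$$
The expansion of $1/(1-z)$ at $0$ minus its expansion at $\infty$ is $\sum_{j\in\mathbb Z}z^j$. Comparing coefficients of $z^\theta$ gives (7). □

**Lemma 4.** *$W$ is invertible and $\|W^{-1}\|\le(2a)^{2a^3}$.*

*Proof.* The $a\times a$ matrix
$$H_{ii'}=(i+i'-1)!=\int_0^\infty u^{i-1}u^{i'-1}ue^{-u}\,du$$
is positive definite and integral, and $\|H\|\le(2a)^{2a}$. Since $\det H\ge1$, we have $H\succeq(2a)^{-2a^2}I$.

For partitions with $\ell$ parts, let $\mathbf s_\lambda=(\ell!)^{-1/2}\sum_{\pi\in S_\ell}\bigotimes_h\mathbf e_{\lambda_{\pi(h)}}$, where the $\mathbf e_i$ are coordinate vectors. These tensors are orthogonal and have norm at least $1$. Also $\Gamma_{\lambda\mu}=\langle\mathbf s_\lambda,H^{\otimes\ell}\mathbf s_\mu\rangle$. As $\ell\le a$, we get $\Gamma\succeq(2a)^{-2a^3}I$. Finally, $W$ differs from $\Gamma$ only by column signs. □

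*Proof of Theorem 1.* Take the least $a,b\ge1$ with $p(a)\ge m$ and $p(b)\ge n$. Pad $A$ and $r$ with zeros, and regard the rows $A_\mu$ of $A$ as elements of $\mathcal P_b$. Put $Y^r[e]=\sum_\lambda(W^{-T}r)_\lambda Y_\lambda[e]$. Apply (7) to $A_\mu$, multiply by $(W^{-T}r)_\lambda$, and sum over $\lambda,\mu$:

$$A^Tr=\sum_h\alpha_h\sum_\mu Y_\mu[-e_h]\big(Y^r[e_h]A_\mu\big)-\sum_h\alpha_hY^r[e_h]\Big(\sum_\mu Y_\mu[-e_h]A_\mu\Big).\tag{8}$$

Define $\mathcal E(A)$ as the list of the $2a$ vectors $\sum_\mu Y_\mu[-e_h]A_\mu\in\mathcal P_{b-e_h}$. The second term of (8) is bilinear in $\mathcal E(A)$ and $r$.

For the first term, let $q^T$ be one of the $p(b+e_h)$ rows of $Y^r[e_h]:\mathcal P_b\to\mathcal P_{b+e_h}$. The vector $q$ is linear in $r$. As $\mu$ varies, the corresponding coordinates of $Y^r[e_h]A_\mu$ form exactly the vector $Aq$. The remaining operations are linear and independent of $r$. Thus (8) has the form (4).

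For any integer $\sigma$, set $\tau=2a+2b-1-\sigma$ and $\theta=\tau-b$. Then $b-e_h\le\sigma$ and $b+e_h\le\tau$, so
$$s\le2a\,p(\sigma),\qquad t\le2a\,p(\tau).$$

By (F1), $a,b=O(\log^2n)$. Moreover $c_*\sqrt a\le\log m+\delta$ and $c_*\sqrt b\le\log n+\delta$, where $\delta=C\log\log n$. Choose
$$\sigma=\big\lceil(\log(kn)+4\delta)^2/c_*^2\big\rceil.$$
Since $\log(kn)\ge\log n\ge\log m$,
$$c_*^2\tau\le2(\log m+\delta)^2+2(\log n+\delta)^2-(\log(kn)+4\delta)^2\le\log^2t_k.$$
Now (F1) gives the claimed bounds on $s$ and $t$.

All degrees that occur are at most some $D=O(\log^2n)$. In the coefficient $\ell_1$ norm, $X_j$ and $\partial/\partial X_j$ have norm at most $D$ on these degrees. Each $Y_\lambda[e]$ has at most $(2D)^a$ contributing terms, with scalar coefficients at most $D^a$. So its norm is at most $2^aD^{3a}$. Together with $|\alpha_h|\le4^a$ and Lemma 4, this bounds all coefficients by $\exp(\log^Cn)$.

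Finally, $\log^2t_k=\log^2(n/k)+2(\log^2m-\log^2k)$, which gives $t_k\ge n/k$. By Cauchy–Schwarz,
$$\log(kn)+\log t_k\le2\sqrt{\log^2n+\log^2m}\le2\log n+\frac{\log^2m}{\log n}.$$
This proves (3). □

### B.2 Proof of Theorem 2

We first allow an error of norm at most $\zeta=\beta\min\{1/8,\Lambda\}$ in each computation of $y^{l+1}$, $v^{l+1}$, $d^l$ and $x^{l+1}$. The assignment in Step 4 is exact. In particular, $\|x^{l+1}-x^l\|\le9\beta/8\le2\beta$.

**Tracking.** Let $a_l=\|y^l-y(x^l)\|$ and $b_l=\|v^l-v(x^l)\|$. Step 2 contracts toward $y(x^l)$ by the factor $1-1/\kappa$. By Lemma 1,
$$a_{l+1}\le(1-1/\kappa)a_l+3\kappa\beta.$$
Since $a_0=0$, we have $a_l\le3\kappa^2\beta$.

The definition of $v$ gives $\|D_yg(x^l,y^l)v(x^l)-\nabla_yF(x^l,y^l)\|\le\Lambda a_l$. Therefore
$$b_{l+1}\le(1-1/\kappa)b_l+\Lambda a_l/\kappa+\zeta+4\kappa\Lambda\beta\le(1-1/\kappa)b_l+8\kappa\Lambda\beta.$$
It follows that $b_l\le Me^{-l/\kappa}+8\kappa^2\Lambda\beta$. For $l\ge l_0$ this is at most $9\kappa^2\Lambda\beta$.

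The anchor is an earlier or current iterate, so $\|\bar A-A(x^l)\|\le\rho(3\kappa^2\beta+2\kappa\|x^l-\bar x\|)$. For $l\ge l_0$, the test in Step 1 then gives

$$\|d^l-\nabla f(x^l)\|\le La_l+\kappa b_l+M\|\bar A-A(x^l)\|+\zeta\le13\kappa^3\Lambda\beta+\frac\epsilon8=\frac\epsilon4.\tag{9}$$

Hence any output is $\epsilon$-stationary.

**Number of queries.** If the method moves, then $\|d^l\|>3\epsilon/4$. By (9) and Lemma 1,
$$f(x^{l+1})-f(x^l)\le-\frac78\beta\|d^l\|+\frac\epsilon4\cdot\frac{9\beta}8+8\kappa^2\Lambda\beta^2\le-\frac{\beta\epsilon}4.$$
So there are at most $416\kappa^3\Lambda\Delta/\epsilon^2$ moves, of total length at most $8\Delta/\epsilon$. The number of anchors is therefore at most $1+128\kappa\rho M\Delta/\epsilon^2$.

An anchor costs at most $n+1$ queries. Steps 2 and 3 together cost two, and Step 5 costs at most $\bar t\le n$. Summing gives the stated bound.

**Memory.** The estimates above bound $x^l$, $y^l$, $v^l$ and $g(x^l,y^l)$ by $\Xi^{O(1)}$. Since $f(x^l)\le f(0)$, smoothness gives $\|\nabla f(x^l)\|^2\le8\kappa^2\Lambda\Delta$. By (2), $\nabla F(x^l,y^l)$ is also bounded by $\Xi^{O(1)}$.

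Let $B=\exp(\log^Cn)$ be the coefficient bound of Theorem 1. Store all numbers in fixed point with resolution $\nu^2$. With a rounded base value, a difference (5) in direction $q$ has error at most $\rho\nu\|q\|^2/2+\nu\sqrt m$. Every direction used has norm at most $B\,\Xi^{O(1)}$.

Forming the sketch and evaluating (4) take polynomially many accumulations. Each update therefore has error at most $\nu B^3\Xi^{O(1)}$. A choice $\nu=\exp(-\log^{C}\Xi)$, with a larger constant $C$, makes this at most $\zeta$. By induction on $l$, the error allowance holds throughout the run.

All stored numbers thus have $\log^{O(1)}\Xi$ bits. The state consists of the sketch, a constant number of vectors of length at most $n$, and counters. The maps in (4) do not depend on the instance and need no state. This proves the memory bound. Storing all of $\bar A$ instead gives the last assertion. □

### B.3 Proof of Theorem 3

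**The chain.** Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and equals $0$ on $[1/4,\infty)$.
- $\phi(0)=0$ and $-1\le\phi'\le0$. Moreover $\phi'=0$ on $[-1/2,1/2]\cup[4,\infty)$, and $\phi'=-1$ on $(-\infty,-1]\cup[1,3]$.
- $0\le\omega\le1$, $\omega=0$ on $[-1,1]\cup[3,\infty)$, and $\omega(\pm2)=1$.
- $\psi$ is bounded, $0\le\psi'\le1$, and $\psi(u)=u$ on $[-6,6]$.

Let $d=\lfloor n/2\rfloor$ and write $x=(\xi,w)\in\mathbb R^{n-d}\times\mathbb R^d$. Let $U=(u_1,\dots,u_N)\in\mathbb R^{(n-d)\times N}$ have orthonormal columns, and let $a_1,\dots,a_N\in\mathbb R^d$ be *keys*.

For $z\in\mathbb R^N$, let $j(z)$ be the first index with $|z_j|<2$, or $N+1$ if there is none. Define
$$\Theta_j(z)=\chi\Big(\sum_i\omega(z_i)^2\Big)\mathbf 1\{j(z)=j\},$$
$$P(z,w,\eta)=\sum_{j=1}^N\Theta_j(z)\Big[\psi(\eta_j)+(z_j+2)\chi(\|w-a_j\|^2)\Big].$$
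We call the second term in the bracket the *lock* of $a_j$.

All $\Theta_j$ vanish near any point with some $|z_i|=2$, and elsewhere $j(z)$ is locally constant. So the $\Theta_j$ are smooth, and near each point at most one is nonzero. The function $E=\sum_i\omega(z_i)^2$ has a bounded diagonal Hessian and satisfies $\|\nabla E\|\le C\sqrt E$. Hence $P$, its gradient and its Hessian are bounded by an absolute constant $C_0\ge1$. Because only one summand is active, this remains true when several of the variables $\eta_j$ are identified.

Put $c_0=1/(4C_0)$ and $\epsilon_0=c_0/4$. Define
$$\Phi(x,\eta)=\chi\Big(\frac{\|\xi\|^2}{R^2}\Big)\Big[\sum_j\phi(\langle u_j,\xi\rangle)-c_0P(U^T\xi,w,\eta)\Big]+\frac{c_0}8\|\xi\|^2+\frac{c_0}2\|w\|^2,$$
$$\Psi(x)=\chi\Big(\frac{\|\xi\|^2}{R^2}\Big)\sum_j\Theta_j(U^T\xi)\,\psi(\langle a_j,w\rangle),$$
$$f_0(x)=\Phi\big(x,(\langle a_j,w\rangle)_j\big)=\Phi(x,0)-c_0\Psi(x).$$

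**Lemma 5.** *Let $R=C\sqrt N$ with $C$ large, and suppose $\|a_j\|\le2$ for all $j$.*

*(i) $\|\nabla^2\Phi\|$, $\|\nabla_\eta\Phi\|$, $\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|$ are at most an absolute constant $C_1$, also when some $\eta_j$ are identified. Moreover $f_0(0)-\inf f_0\le6N$.*

*(ii) If $\|\nabla f_0(x)\|\le\epsilon_0$, then $\|\xi\|<R/4$ and $\langle u_j,\xi\rangle\ge3$ for all $j$.*

*Proof.* The bracket in $\Phi$ has absolute value at most $\sqrt N\|\xi\|+1$, gradient at most $\sqrt N+1$, and bounded Hessian. The cutoff is supported in $\|\xi\|\le R/2$, and its first two derivatives are $O(1/R)$ and $O(1/R^2)$. So for $R\ge\sqrt N$ their product has gradient $O(\sqrt N)$ and Hessian $O(1)$, uniformly in $R$. The other derivative bounds follow because only one summand is active. The bracket is at least $-4N-1$, and $f_0(0)\le1$. This proves (i).

For (ii), choose $R$ so large that $c_0R/16$ exceeds the above gradient bound by $1$. Then $\|\nabla_\xi f_0\|\ge1$ whenever $\|\xi\|\ge R/4$. So $\|\xi\|<R/4$, and the cutoff equals $1$ near $x$. With $z=U^T\xi$, the derivative of $f_0$ along $u_j$ is

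$$\phi'(z_j)-c_0\,\partial_{z_j}P+c_0z_j/4.\tag{10}$$

If $z_j<-1$ or $1<z_j<3$, this is at most $-1+\frac14+\frac3{16}<-\epsilon_0$. Hence every $z_j$ lies in $[-1,1]\cup[3,\infty)$.

Suppose $j=j(z)\le N$. Then $|z_j|\le1$ and $\Theta_j=1$ near $z$, so
$$\nabla_wf_0/c_0=w-\psi'(\langle a_j,w\rangle)a_j-2(z_j+2)\chi'(\|w-a_j\|^2)(w-a_j).$$
If $|\langle a_j,w\rangle|>6$, then $\|w\|>3$ and the last term vanishes. The norm then exceeds $1$, which is impossible. So $\psi'=1$, and the expression is $w-a_j$ times a scalar that is at least $1$. It follows that $\|w-a_j\|\le1/4$. But then $\partial_{z_j}P=1$, and (10) is at most $-3c_0/4$. This contradiction shows that $j(z)=N+1$. □

**The two instances.** Take $\Lambda'=L$ for Instance I and $\Lambda'=\min\{\rho M,L\}$ for Instance II, which we use only if $\rho>0$. Set
$$\gamma=\epsilon/\epsilon_0,\qquad\delta=C_1\gamma/\Lambda',\qquad N=\lfloor\Delta/(6\gamma\delta)\rfloor.$$
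Whenever $N\ge1$, it is of order $\Lambda'\Delta/\epsilon^2$. By (6), $N\ge1$ in Instance I. If $N=0$ in Instance II, the corresponding term of Theorem 3(i) is $O(n)$ and we do not need that instance. Choose $U$ uniformly at random, independently of the keys.

*Instance I.* Let $A\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/d)$ entries. Let $a_j$ be its row with index $i(j)=1+((j-1)\bmod m)$. Set
$$F(x,y)=\gamma\delta\,\Phi\big(x/\delta,(y_{i(j)}/\delta)_j\big),\qquad G(x,y)=\tfrac12\|y-Aw\|^2.$$

*Instance II.* Let the keys be independent $\mathcal N(0,I/d)$ vectors. Set
$$F(x,y)=\gamma\delta\,\Phi(x/\delta,0)-My_1,\qquad G(x,y)=\tfrac12\Big\|y-\frac{c_0\gamma\delta}{M}\Psi(x/\delta)\mathbf e_1\Big\|^2.$$

In both cases $f(x)=\gamma\delta f_0(x/\delta)$ and $y(0)=0$. Condition (6) forces $n$ to be large. By (F3), except with probability $1/100$, all keys have norm at most $2$, and $\|A\|\le3$ in Instance I.

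On this event Assumption 1 holds. Indeed, by Lemma 5 the gap is at most $\Delta$, $\nabla F$ is $\Lambda'$-Lipschitz, and $\|\nabla_yF\|\le M$. In Instance I, $Dg$ is constant with norm at most $4$. In Instance II, $\|Dg\|\le1+C_1\gamma/M\le4$, and $Dg$ has Lipschitz constant at most $\Lambda'/M\le\rho$.

We may assume $T\le n^2$, since otherwise both claims hold. The probability estimates below hold for each fixed seed. Write the $x$-part of query $l$ as $\delta(\xi^l,w^l)$, and treat the output as query $T+1$. Query $l$ *hits* a vector $a$ if $\|w^l-a\|\le1/2$. A lock vanishes near any query that does not hit its key.

Define a counter by $\pi_0=0$ and
$$\pi_l=\begin{cases}\pi_{l-1}+1&\text{if }\pi_{l-1}<N\text{ and query }l\text{ hits }a_{\pi_{l-1}+1},\\ \pi_{l-1}&\text{otherwise.}\end{cases}$$

**Lemma 6.** *In either instance, except with probability $1/100$, the following holds. If all keys have norm at most $2$ and the output is $\epsilon$-stationary, then $\pi_T=N$.*

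*Proof.* Call query $l$ *regular* if $\|\xi^l\|>R$, or if $|\langle u_j,\xi^l\rangle|<1/2$ for all $j>\pi_{l-1}$.

The answer to a regular query is unchanged when the columns $u_j$ with $j>\pi_l$ are replaced by zero. This is clear if $\|\xi^l\|>R$. Otherwise, note that $\phi$ and $\omega$ vanish on $(-1/2,1/2)$ and that $j(z)\le\pi_{l-1}+1$. So near the query, a coordinate $z_j$ with $j>\pi_{l-1}$ can enter only through the lock with $j=\pi_{l-1}+1$. That lock vanishes near the query unless the counter increases.

Consider the modified run in which every query $l$ is answered with the columns beyond $\pi_l$ set to zero. In this run the event $\{\pi_{l-1}=i\}$, and on it the query $l$, are determined by the keys and $u_1,\dots,u_i$. Given these, each $u_j$ with $j>i$ is uniform on the unit sphere of a subspace of dimension at least $n-d-N\ge n/4$. By (F2), some query is irregular with probability at most
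$$2(T+1)N\exp\big(-n/(32R^2)\big).$$
By (6), this is at most $1/100$.

If all queries of the modified run are regular, it coincides with the true run. By Lemma 5(ii), a stationary output has $\|\xi^{T+1}\|<R$ and $\langle u_N,\xi^{T+1}\rangle\ge3$. Its regularity then forces $\pi_T=N$. □

Let $T_0=\lfloor d/4\rfloor$.

**Lemma 7.** *In Instance I, fix $U$ and a deterministic procedure that makes at most $T_0$ queries. For $1\le K\le m$, the probability that it hits at least $K$ distinct rows of $A$ is at most $e^{-Kd/8}$.*

*Proof.* List the first $K$ distinct rows that are hit, breaking ties by index. Let $i_1,\dots,i_K$ be their indices and $l_1\le\dots\le l_K$ their first hitting times. There are at most $(mT_0)^K$ such lists.

Fix a list. Simulate the procedure, deleting at query $l$ the locks of all rows outside $\{i_h:l_h\le l\}$. If the true run produces this list, the simulated run makes the same queries through time $l_K$.

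In the simulation, the answer to query $l$ depends on $A$ only through $Aw^l$ and the rows whose locks are kept. Condition on the rows $i_1,\dots,i_{h-1}$ and on the products $Aw^l$ with $l<l_h$. These determine $w^{l_h}$ and whether the first $h-1$ prescribed hits occurred. By Lemma 2, applied to the remaining rows, the $h$th prescribed hit has conditional probability at most $e^{-d/7}$.

Thus each list has probability at most $e^{-Kd/7}$. For large $n$, $(mT_0)^Ke^{-Kd/7}\le e^{-Kd/8}$. □

*Proof of Theorem 3.* In each argument below, the exceptional events, including those above, have total probability less than $1/10$. The method succeeds with probability at least $1/2$ on every admissible instance. So some successful run avoids all exceptional events, and for this run $\pi_T=N$.

*Part (i).* Consider Instance I. The counter increases by at most one per query, so $T\ge N$. By Lemma 7 with $K=1$, the first $T_0$ queries hit no row, except with probability $e^{-d/8}$. Hence $T>T_0$. Together these give $T\ge c(n+L\Delta/\epsilon^2)$.

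Now consider Instance II. Charge query $l$ to the index $j(U^T\xi^l)$. Fix $j$, and condition on $U$ and the other keys. Until $a_j$ is first hit, the run agrees with the run in which its lock is deleted. In that run, an answer depends on $a_j$ only if the query is charged to $j$, and then only through $\langle a_j,w^l\rangle$.

Apply Lemma 2 with $q_l=w^l$ for queries charged to $j$ and $q_l=0$ for the others. The probability that the first hit of $a_j$ is preceded by at most $T_0$ queries charged to $j$ is at most $Te^{-d/7}$. So, except with probability $NTe^{-d/7}$, hitting all keys takes at least $NT_0$ queries. This gives $T\ge cn\min\{\rho M,L\}\Delta/\epsilon^2$ and proves (i).

*Part (ii).* Consider Instance I, and let $K=\lceil24k\rceil\le m$. Split the run into consecutive windows of $T_0$ queries. For a fixed seed, window and starting state, the queries in that window form a deterministic procedure that does not depend on $A$.

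Apply Lemma 7 to all windows and all states. Since $d\ge n/3$, the probability that any of these procedures hits $K$ distinct rows is at most
$$n^2\,2^{kn}e^{-Kd/8}\le n^2(2/e)^{kn}\le1/100.$$
Outside this event, no window of the actual run hits $K$ distinct rows, however its starting state depends on $A$.

Any $K$ consecutive increases of the counter hit $K$ distinct rows, because the keys are used cyclically and $K\le m$. Using $T>T_0$ from part (i),
$$N=\pi_T\le K\lceil T/T_0\rceil\le2KT/T_0.$$
Therefore
$$T\ge\frac{NT_0}{2K}\ge c\,\frac nk\,\frac{L\Delta}{\epsilon^2}.\qquad□$$
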